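\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round,authoryear]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{\textsc{Theorem}}[section]
\newtheorem{lemma}{\textsc{Lemma}}[section]
\newtheorem{proposition}{\textsc{Proposition}}[section]
\newtheorem{assumption}{\textsc{Assumption}}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf Random Discounting and Dictatorial Aggregation:\\ a Short Self-contained Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Finitely many individuals each have a distribution over $M\geq 2$ discount factors and a random tie-breaker. \cite{Ma2025} shows that a planner must adopt the distribution of one fixed individual if she aggregates distributions and tie-breakers separately, keeps any distribution that everyone shares, and respects unanimity on whether a choice probability reaches $1/2$. We give a short proof of this theorem whose only outside tool is polynomial interpolation. The same construction proves Ma's companion theorem, on linear aggregation under a common tie-breaker and a smooth separable rule, for $M\geq 3$. For $M=2$ the companion theorem is false.
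\end{abstract}

\section{Introduction}\label{sec:intro}

The value of a long-lived public project depends heavily on how the future is discounted. The people concerned seldom agree on a discount factor, and each of them may be unsure of his own. A planner acting for them therefore has several probability distributions over discount factors in front of her, and needs a rule that turns them into one.

\cite{Ma2025} proposes to constrain this rule by the choices people make once their discount factors are realized, with indifference resolved by a random tie-breaker. The main result of that paper, its Theorem~3.1, is negative. Suppose that distributions and tie-breakers are aggregated separately, that a distribution common to all is preserved, and that the planner's probability of choosing a project is at least $1/2$, or below $1/2$, whenever everybody's is. Then the rule for distributions is dictatorial. The original proof first uses an explicit computation to show that two profiles that differ for every individual receive different social distributions. It then obtains the dictator by citing Lemma~2 of \cite{Hylland1979}.

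We prove the theorem under the same hypotheses, with neither the computation nor the citation. Interpolation gives a single menu on which the probability of any event is a choice probability, for a suitable tie-breaker. Mixing these tie-breakers separates any two distributions. The dictator is then found by comparing three profiles, which is possible because there are infinitely many distributions to choose from.

The same menu settles Theorem~3.2 of \cite{Ma2025}, which asserts that under a common tie-breaker a smooth separable rule respecting unanimity is linear. We prove this when there are at least three possible discount factors, and give a counterexample when there are two.

Our argument draws on two bodies of work. The first concerns the aggregation of beliefs and of random choice. The model is that of \cite{Ma2025}, whose tie-breakers come from \cite{Gul2006}. From Ma's proof we keep the intermediate statement about profiles that differ for every individual, itself modeled on \cite{Hylland1979}. We also keep the idea of treating utility differences as polynomials and letting one project tie with a different rival at each discount factor. The contrast between two and three states has a well-known counterpart in the theory of linear opinion pools \citep{McConway1981}.

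The second concerns colorings of products of complete graphs. A map that takes different values at profiles differing in every coordinate is a proper coloring of such a product. That it must essentially be a projection was shown by \cite{Greenwell1974} when coordinates and colors range over one finite set with at least three elements. \cite{Csernak2024} proves a version for infinite sets, in terms of ultrafilters, which contains the case needed here. This combinatorial fact is thus not new, and we claim no priority for the elementary argument by which we derive it. Profiles that set one individual against a unanimous remainder are a standard device in social choice; see \cite{Bonifacio2026} for a recent use.

Section~\ref{sec:model} sets out the model and Section~\ref{sec:results} states the results. Section~\ref{sec:comparison} compares the two proofs of the main theorem. The proofs themselves are in the Appendix.

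\section{Problem Formulation}\label{sec:model}

Society consists of individuals $n=1,\ldots,N$. The possible discount factors are distinct numbers $\beta_1,\ldots,\beta_M\in[0,1]$, where $M\geq2$, and $\Delta\subset\mathbb{R}^M$ is the set of probability distributions over them. A project is a sequence $x=(x_0,x_1,\ldots)$ of nonnegative payoffs. Its utility at the discount factor $\beta$ is $\langle\beta,x\rangle=\sum_{t\geq0}\beta^tx_t$, with $0^0=1$. A menu $D$ is a nonempty finite set of projects, and
$$\mathcal{M}(D,\beta)=\{x\in D:\langle\beta,x\rangle\geq\langle\beta,y\rangle\text{ for all }y\in D\}$$
is the set of its best projects at $\beta$.

A tie-breaker is a nonatomic Borel probability measure on $[0,1]$, and $\Omega$ is the set of tie-breakers. A decision maker described by $(P,\upsilon)\in\Delta\times\Omega$ draws $\beta$ from $P$ and retains the best projects at $\beta$. He then ranks these by a second discount factor $\gamma$, drawn independently from $\upsilon$. His probability of choosing $x$ from $D$ is
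\begin{equation}\label{eq:rho}
\rho_{P,\upsilon}(x,D)=\sum_{m=1}^M P_m\,\upsilon\bigl\{\gamma: x\in\mathcal{M}(\mathcal{M}(D,\beta_m),\gamma)\bigr\}.
\end{equation}
The set $\Omega$ is convex, and \eqref{eq:rho} is affine in each of $P$ and $\upsilon$.

\section{Ex post Aggregation}\label{sec:results}

Write $\mathbf{P}=(P^1,\ldots,P^N)\in\Delta^N$ for a profile of distributions and $\Phi=(\upsilon^1,\ldots,\upsilon^N)\in\Omega^N$ for a profile of tie-breakers. The planner aggregates the two separately.

\begin{assumption}\label{as:F}
The planner's distribution is $F(\mathbf{P})$, where $F:\Delta^N\to\Delta$ satisfies $F(P,\ldots,P)=P$ for all $P\in\Delta$.
\end{assumption}

\begin{assumption}\label{as:G}
The planner's tie-breaker is $G(\Phi)$, where $G:\Omega^N\to\Omega$.
\end{assumption}

The unanimity condition requires that, for all $\mathbf{P}$, $\Phi$, $x$ and $D$,
\begin{equation}\label{eq:unanimity}
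\begin{aligned}
\rho_{P^n,\upsilon^n}(x,D)\geq1/2\text{ for all }n&\ \Longrightarrow\ \rho_{F(\mathbf{P}),G(\Phi)}(x,D)\geq1/2,\\
\rho_{P^n,\upsilon^n}(x,D)<1/2\text{ for all }n&\ \Longrightarrow\ \rho_{F(\mathbf{P}),G(\Phi)}(x,D)<1/2.
\end{aligned}
\end{equation}

\begin{theorem}[\citealp{Ma2025}]\label{thm:dictator}
Under Assumptions~\ref{as:F} and \ref{as:G} and condition~\eqref{eq:unanimity}, $F$ is dictatorial: there is an individual $d$ such that $F(\mathbf{P})=P^d$ for all $\mathbf{P}\in\Delta^N$.
\end{theorem}

The intuition is that a well-chosen tie-breaker makes any given change in an individual's distribution carry his choice probability across $1/2$. One menu serves all individuals at once, so the planner must respond whenever all of them change their distributions. Only a dictatorship does this while preserving common distributions.

This reasoning needs tie-breakers that vary across individuals. When everyone, the planner included, uses the same tie-breaker, \cite{Ma2025} asks only that, for all $\mathbf{P}$, $\upsilon$, $x$ and $D$,
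\begin{equation}\label{eq:common}
\rho_{P^n,\upsilon}(x,D)\geq1/2\text{ for all }n\ \Longrightarrow\ \rho_{F(\mathbf{P}),\upsilon}(x,D)\geq1/2,
\end{equation}
and adds a separability requirement on the components $F_1,\ldots,F_M$ of $F$.

\begin{assumption}\label{as:sep}
The rule $F$ is smooth, and $\partial^2F_k/\partial P^n_i\partial P^\ell_j=0$ for all $i,j,k$ whenever $n\neq\ell$.
\end{assumption}

\begin{theorem}\label{thm:linear}
Let $M\geq3$. Under Assumptions~\ref{as:F} and \ref{as:sep} and condition~\eqref{eq:common}, $F$ is linear: there are $\lambda_1,\ldots,\lambda_N\geq0$ with sum one such that $F(\mathbf{P})=\sum_n\lambda_nP^n$ for all $\mathbf{P}\in\Delta^N$.
\end{theorem}

\cite{Ma2025} states this result for all $M\geq2$, but the restriction cannot be removed.

\begin{proposition}\label{prop:two}
If $M=2$ and $N\geq2$, some nonlinear $F$ satisfies Assumptions~\ref{as:F} and \ref{as:sep} and condition~\eqref{eq:common}.
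\end{proposition}

\section{Comparison of the Two Proofs}\label{sec:comparison}

The original proof of Theorem~\ref{thm:dictator} takes a separating vector for each individual and rescales it by a constant subject to several inequalities. It passes to the case of at least three discount factors, all interior, and builds a menu from cubic polynomials with interlaced roots. The masses of each tie-breaker solve a linear system, and must be checked to be positive with sum below one. The choice probabilities are evaluated through a decomposition due to \cite{Gul2006}. In our proof, Lemma~\ref{lem:menu} replaces these steps. It suffices to construct tie-breakers that settle every tie with certainty, since convexity supplies the rest. For these only signs matter, and interpolation provides any signs we like. The cases $M=2$ and $\beta_m\in\{0,1\}$ need no special treatment. Our projects may last up to $2^M+M$ periods, where Ma's last four, but the theorem places no limit on the horizon.

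The second half of the original proof is the appeal to Lemma~2 of \cite{Hylland1979}, which we know through its statement in \cite{Ma2025}. Steps~2 and~3 in Appendix~\ref{app:dictator} prove this half in full, without induction on $N$, decisive coalitions or ultrafilters.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:dictator}}\label{app:dictator}

\begin{lemma}\label{lem:menu}
There are a menu $D$ and a project $x\in D$ with the following property. For every $b\in[0,1]^M$ there is a tie-breaker $\upsilon$ such that $\rho_{P,\upsilon}(x,D)=P\cdot b$ for all $P\in\Delta$.
\end{lemma}

\begin{proof}
Choose distinct points $\gamma_S\in(0,1)\setminus\{\beta_1,\ldots,\beta_M\}$, one for each $S\subseteq\{1,\ldots,M\}$. By Lagrange interpolation there are polynomials $g_m(\beta)=\sum_tg_{m,t}\beta^t$, $m=1,\ldots,M$, with
$$
g_m(\beta_j)=\begin{cases}0,&j=m,\\ 1,&j\neq m,\end{cases}
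\qquad
g_m(\gamma_S)=\begin{cases}\phantom{-}1,&m\in S,\\ -1,&m\notin S.\end{cases}
$$
Put $x_t=\max_m|g_{m,t}|$ and $y^m_t=x_t-g_{m,t}$, and let $D=\{x,y^1,\ldots,y^M\}$. These streams are nonnegative and eventually zero, and $\langle\beta,x\rangle-\langle\beta,y^m\rangle=g_m(\beta)$. Hence the best projects at $\beta_m$ are exactly $x$ and $y^m$.

Let $\upsilon_S$ be uniform on an interval in $(0,1)$ around $\gamma_S$ on which no $g_m$ vanishes. It surely prefers $x$ to $y^m$ if $m\in S$, and $y^m$ to $x$ otherwise, so $\rho_{P,\upsilon_S}(x,D)=\sum_{m\in S}P_m$. This proves the claim when $b$ is a vertex of the cube $[0,1]^M$. Any other $b$ is a convex combination of vertices, and we take the same combination of the $\upsilon_S$.
\end{proof}

Fix this $x$ and $D$. Say that two profiles $\mathbf{P},\mathbf{Q}\in\Delta^N$ \emph{differ everywhere} if $P^n\neq Q^n$ for every $n$.

\medskip\noindent
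\emph{Step 1: if $\mathbf{P}$ and $\mathbf{Q}$ differ everywhere, then $F(\mathbf{P})\neq F(\mathbf{Q})$.}
For each $n$ pick $m=m(n)$ with $P^n_m<Q^n_m$. Apply the lemma to $b=\frac12\bigl(e_m+(1-Q^n_m)\mathbf{1}\bigr)$, where $e_m$ is the $m$th unit vector and $\mathbf{1}=(1,\ldots,1)$. The resulting tie-breaker $\upsilon^n$ satisfies
$$\rho_{P^n,\upsilon^n}(x,D)=\tfrac12+\tfrac12(P^n_m-Q^n_m)<\tfrac12=\rho_{Q^n,\upsilon^n}(x,D).$$
With $\Phi=(\upsilon^1,\ldots,\upsilon^N)$, condition~\eqref{eq:unanimity} gives $\rho_{F(\mathbf{P}),G(\Phi)}(x,D)<\frac12\leq\rho_{F(\mathbf{Q}),G(\Phi)}(x,D)$, so $F(\mathbf{P})\neq F(\mathbf{Q})$.

\medskip\noindent
\emph{Step 2: $F(\mathbf{P})$ is always an entry of $\mathbf{P}$.}
Otherwise $\mathbf{P}$ would differ everywhere from the constant profile $(F(\mathbf{P}),\ldots,F(\mathbf{P}))$, which has the same image by Assumption~\ref{as:F}. This contradicts Step~1.

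\medskip\noindent
\emph{Step 3: there is a dictator.}
Suppose not. Then for each $n$ there is a profile $\mathbf{R}_n=(R_n^1,\ldots,R_n^N)$ with $F(\mathbf{R}_n)\neq R^n_n$. As $\Delta$ is infinite, we can choose a profile $\mathbf{A}$ whose entries are distinct and occur in none of $\mathbf{R}_1,\ldots,\mathbf{R}_N$. By Step~2, $F(\mathbf{A})$ is an entry of $\mathbf{A}$, say $A^1$ after relabeling the individuals. Likewise $B=F(\mathbf{R}_1)$ is an entry of $\mathbf{R}_1$, so $B\neq A^1$; and $B\neq R^1_1$ by the choice of $\mathbf{R}_1$. Now compare
$$
\begin{array}{lclcccl}
\mathbf{A}&=&(&A^1,&A^2,&\ldots,&A^N\,),\\[2pt]
\mathbf{C}&=&(&B,&A^1,&\ldots,&A^1\,),\\[2pt]
\mathbf{R}_1&=&(&R^1_1,&R^2_1,&\ldots,&R^N_1\,).
\end{array}
$$
The middle profile differs everywhere from each of the other two. By Step~1, $F(\mathbf{C})$ is therefore neither $F(\mathbf{A})=A^1$ nor $F(\mathbf{R}_1)=B$. But $\mathbf{C}$ has no other entries, contrary to Step~2.\qed

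\subsection{Proof of Theorem~\ref{thm:linear}}

As in \cite{Ma2025}, we first show that $F(\mathbf{P})$ lies in the convex hull of $P^1,\ldots,P^N$. If it did not, some affine function would be nonnegative at every $P^n$ and negative at $F(\mathbf{P})$. On $\Delta$ this function has the form $P\mapsto P\cdot a$, and we may scale it so that $|a_m|\leq1/2$ for all $m$. The tie-breaker that Lemma~\ref{lem:menu} provides for $b=\frac12\mathbf{1}+a$ then violates \eqref{eq:common}.

By Assumption~\ref{as:sep} and the convexity of $\Delta$, the derivative of $F$ in its $n$th argument does not depend on the other arguments. Neither, then, does the change in $F$ caused by a given change in that argument. Fix $Q\in\Delta$, and let $h_n(P)$ be the change in $F$ when the $n$th argument moves from $Q$ to $P$. Moving one argument at a time from $(Q,\ldots,Q)$ gives
\begin{equation}\label{eq:additive}
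F(\mathbf{P})=Q+\sum_{n=1}^Nh_n(P^n).
\end{equation}

Fix $n$. At the profile where $n$ holds $P$ and everyone else holds $R$, the value of $F$ is $R+h_n(P)-h_n(R)$, and it lies on the segment from $R$ to $P$. Thus
$$h_n(P)-h_n(R)=\mu(P,R)(P-R)\quad\text{for some }\mu(P,R)\in[0,1].$$
In particular $h_n(P)=\mu(P,Q)(P-Q)$, and so
$$\mu(P,Q)(P-Q)-\mu(R,Q)(R-Q)=\mu(P,R)\bigl[(P-Q)-(R-Q)\bigr].$$
If $P,Q,R$ are not collinear, comparing coefficients gives $\mu(P,Q)=\mu(R,Q)$. Since $M\geq3$, two lines cannot cover $\Delta$. For any $P,P'\neq Q$ we can therefore choose $R\in\Delta$ off the lines $QP$ and $QP'$, and obtain $\mu(P,Q)=\mu(R,Q)=\mu(P',Q)$. Hence $h_n(P)=\lambda_n(P-Q)$ for a constant $\lambda_n\geq0$.

Evaluating \eqref{eq:additive} at $(P,\ldots,P)$ with $P\neq Q$ shows that $\sum_n\lambda_n=1$. Equation~\eqref{eq:additive} now reads $F(\mathbf{P})=\sum_n\lambda_nP^n$.\qed

\subsection{Proof of Proposition~\ref{prop:two}}

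Write $p=P^1_1$ and $q=P^2_1$, and define
$$F(\mathbf{P})=\frac{p+q}{2}\,P^1+\Bigl(1-\frac{p+q}{2}\Bigr)P^2.$$
This is a convex combination of $P^1$ and $P^2$. So Assumption~\ref{as:F} holds, and condition~\eqref{eq:common} holds because \eqref{eq:rho} is affine in $P$. The components of $F$ are
$$F_1(\mathbf{P})=\frac{p^2}{2}+q-\frac{q^2}{2},\qquad F_2(\mathbf{P})=1-F_1(\mathbf{P}).$$
They are polynomials without mixed terms, so Assumption~\ref{as:sep} holds. As $F_1$ is quadratic in $p$, the rule is not linear.\qed

\medskip
The example also locates the gap in the original proof of the linearity theorem. That proof infers from the additive form of $F$ that the weight on $P^n$ depends on $P^n$ alone. Here $F$ is additive, yet the weight on $P^1$ is $(p+q)/2$.

\end{document}
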